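\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\DeclareMathOperator{\poly}{poly}

\title{Convergence Time of Optimal Distributed Broadcasting with Per-neighbor State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large streaming system must find its best link rates quickly while storing little at each user. Zhang, Chen, Li and Huang showed that per-neighbor queues attain the maximum broadcast rate on acyclic overlays with arbitrary underlay bottlenecks, and left the convergence time open. We give a deterministic synchronous algorithm that uses underlay prices, stores a constant number of control variables per neighbor, and is throughput optimal on every directed overlay. Our main result bounds the time it needs to allocate rates. Let $N$ be a known bound on the network size and the capacity ratios. On acyclic overlays, a fraction $1-\varepsilon$ of the optimum is reached in $O(D)+\poly(\log N,1/\varepsilon)$ slots, where $D$ is the largest distance from the source. On overlays with cycles, a fraction $1-\varepsilon$ of the best rate over routes of mean length at most $h$ is reached in $\poly(h,D_0,\rho,\log N,1/\varepsilon)$ slots. Here $D_0$ is the depth of any supplied acyclic sub-overlay, and $\rho$ is the factor of rate lost by restricting to it. We also show that neither the term $D$ nor the dependence on $h$ (for short messages) can be removed.
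\end{abstract}

\section{Introduction}

Live streaming systems deliver the same content to very many users through an overlay whose links share physical bottlenecks. We consider how to choose the link rates so that the common receiving rate is largest, and how long this takes when each user keeps state only about its neighbors.

For fixed link rates, Edmonds \cite{edmonds} showed that spanning trees attain the minimum cut, and Massouli\'e {\em et al.} \cite{massoulie} showed that a local forwarding rule supports every smaller rate. Back-pressure algorithms \cite{ho,icnp} also choose the link rates, at the cost of one queue per receiver at every node. Zhang, Chen, Li and Huang \cite{zclh} reduced this to one queue per neighbor on acyclic overlays. They proved no time bound. They reported linear growth with the network size in simulations and proposed its analysis as future work.

Several other algorithms allow cycles and avoid per-receiver queues by solving a global problem in each iteration. This is a minimum-weight spanning tree in \cite{zheng,umw,umwplus} and a minimum cut in \cite{wu,wang}. With short messages, even approximating these problems can take about $\sqrt{n}$ rounds on $n$-node networks of logarithmic diameter \cite{dassarma}.

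Restricting route lengths can avoid this barrier. Distributed flow algorithms \cite{akr,hhs} run in time polynomial in the route length, but a direct application to broadcasting needs one commodity per receiver. Recently, Emdin {\em et al.} \cite{emdin} came within a factor $O(\log^3 n)$ of the optimal broadcast completion time in undirected networks with unit capacities and unrestricted memory. In the centralized setting with fixed capacities, directed minimum cut has been reduced to a few flow computations \cite{quanrud,mosenzon,flsw}.

We are not aware of an earlier polylogarithmic convergence bound for near-optimal broadcasting with directed cycles, shared bottlenecks and per-neighbor state. In the synchronous model of Section~II, our contributions are the following.
\begin{enumerate}
\item We give a formulation in which all receivers of a class share one commodity. The number of classes is polynomial in the route length $h$, in $\log N$, in $1/\varepsilon$, and in the loss factor $\rho$ of a supplied acyclic sub-overlay.
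\item We solve it with constant state per neighbor. The algorithm is throughput optimal on every overlay. It comes within $1-\varepsilon$ of the best rate over routes of mean length $h$ in $\poly(h,D_0,\rho,\log N,1/\varepsilon)$ slots, where $D_0$ is the depth of the sub-overlay.
\item On acyclic overlays, the setting of \cite{zclh}, we obtain the bound $O(D)+\poly(\log N,1/\varepsilon)$. We also give lower bounds for both cases.
\end{enumerate}
The cyclic case is the main contribution. The acyclic case is a mixed packing and covering program, for which polylogarithmic iteration counts go back to Young \cite{young}. Our polynomials have large degree, and we do not treat user churn. Table~\ref{tab} compares the results.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
References & Overlay & Bottlenecks & State & Convergence\\
\hline
\cite{ho,icnp} & any & edges or nodes & per receiver & asymptotic\\
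\cite{massoulie} & any & edges & per neighbor & source rate must be given\\
\cite{zclh} & acyclic & arbitrary & per neighbor & asymptotic\\
\cite{zheng,umw,umwplus} & any & shared & per link, plus trees & one global tree per iteration\\
\hline
This work & acyclic & arbitrary & per neighbor & $O(D)+\poly(\log N,1/\varepsilon)$\\
This work & any & arbitrary & per neighbor & $\poly(h,D_0,\rho,\log N,1/\varepsilon)$\\
\hline
\end{tabular}
\caption{Earlier results and ours.}\label{tab}
\end{table}

\section{Problem Setting and Notations}

The overlay is a directed graph $G=(V,E)$ with source $s$ and receivers $R=V\setminus\{s\}$. No link enters $s$. Every receiver is reachable from $s$, and $D$ is the largest hop distance from $s$. For $X\subseteq R$, let $\partial X$ be the set of links entering $X$. A vector evaluated on a set means the sum of its entries over that set.

As in \cite{zclh}, link rates $r\ge0$ are \emph{feasible} if
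\[
Ar\le C,
\]
where $A=(a_{le})\ge0$ has one row per bottleneck and no zero column, and $C>0$. This covers edge, node and underlay link capacities.

All nodes know an integer $N$ that is at least $|V|+|E|$ plus the number of bottlenecks. We choose $N$ and the unit of rate so that every positive ratio $a_{le}/C_l$ lies in $[1/N,1]$. Nodes have distinct identifiers in $\{1,\dots,N\}$.

Time is divided into synchronous slots. In a slot, the two ends of a link may exchange $O(1)$ numbers. We also use price feedback of the kind used in \cite{zclh}. Links announce tentative rates, each bottleneck $l$ sets a price from its announced load, and link $e$ learns the sum of the prices weighted by $a_{le}$. For edge or node capacities, the users compute these prices themselves.

\section{Problem Statement}

The rate supported by $r$ and the maximum broadcast rate are
\[
\lambda(r)=\min_{\emptyset\ne X\subseteq R}r(\partial X),\qquad B=\max_{r\text{ feasible}}\lambda(r).
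\]
Giving every link rate $1/N$ is feasible, and no feasible link rate exceeds $N$. Hence $1/N\le B\le N^2$.

An algorithm has \emph{reached} rate $z$ once the nodes have installed a feasible $r$ and the source knows a value in $[z,\lambda(r)]$. Delivery over $r$ is a solved problem. Spanning trees attain $\lambda(r)$ \cite{edmonds}. With Poisson arrivals and exponential transmission times, forwarding on each link a random packet that its head lacks is stable at every source rate below $\lambda(r)$ \cite{massoulie}. Our time bounds therefore concern rate allocation, and not playback delay.

An algorithm is \emph{throughput optimal} if it reaches every rate below $B$. It is \emph{neighbor-only} if, apart from content buffers, it stores $O(1)$ numbers per neighbor at each node and $O(1)$ numbers at each bottleneck. As in \cite{zclh}, these are real numbers.

Our bounds use two further notions. For $h\ge1$, let $B_h$ be the largest $z$ for which some feasible $r$ admits, for each $t\in R$, an $s$--$t$ flow $f^t\le r$ of value $z$ with $\sum_e f^t_e\le hz$. Thus $B_h$ is at least the rate of every packing of trees of depth at most $h$, and $B_h=B$ for $h\ge|V|$. If $B_h>0$, then $D\le h$, and shortest paths give $B_h\ge1/N$.

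Next, let $G_0$ be any acyclic subgraph of $G$ in which every receiver has an incoming link. Let $D_0$ be the length of its longest path, let $B_0$ be its maximum broadcast rate, and put
\[
\rho=B/B_0 .
\]
This is the factor lost by running the algorithm of \cite{zclh} on $G_0$. One can always take the links between consecutive breadth-first layers, which gives $D_0=D$.

\section{Problem Formulation and Justification}

\subsection{Problem Formulation}

Fix a target rate $z\le N^2$ and measure rates in units of $z$. Let $\bar A$ consist of the rows $(za_{le}/C_l)_e$ and, for each link, one row bounding its rate by $1$. It has at most $N$ rows, and its entries are at most $N^2$.

Each receiver $v$ has a \emph{weight} $w_v\in\{1,2,4,\dots\}$, with $w(R)\le2N$. There are $J=\lfloor\log_2 2N\rfloor+1$ possible weights. Given a \emph{modulus} $m$, two receivers are in the same \emph{class} if their weights are equal and their identifiers agree modulo $m$. There are $k=Jm$ classes, some possibly empty. Class $c$ has members $T_c$ and weight $w_c$.

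For each receiver $v$ we add a fictitious \emph{loan arc} from $s$ to $v$. Links and loan arcs are together called \emph{arcs}. Arc $i$ has a variable $y_i\ge0$, and class $c$ sees the capacity $g_{ci}y_i$, where $g_{ci}=1$ on links and $g_{ci}=1/w_c$ on loan arcs. Writing $y_v$ for the loan of $v$, we consider
\begin{equation}\label{lp}
\begin{aligned}
\min_{y\ge0}\quad&\sum_{v\in R}y_v\\
\text{s.t.}\quad&\bar Ay\le1,\\
&\text{for each $c$, a flow $f^c$ from $s$ with $f^c_i\le g_{ci}y_i$ delivers one unit to each member of $T_c$.}
\end{aligned}
\end{equation}
Here $\bar A$ acts on the link variables only. A feasible solution is \emph{$h$-short} if its flows can be chosen with $\sum_if^c_i\le h|T_c|$ for all $c$.

Members of one class compete for capacity that a broadcast would let them share, and the loans pay for this competition. We will show that small loans suffice. We then remove them by raising the weights of a few nodes and solving again.

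Only the following consequence of feasibility will be used. A pair of nonnegative vectors, $r$ on links and $x$ on receivers, is a \emph{cover} if
\begin{equation}\label{cover}
r(\partial X)+x(X)/w_c\ge1\quad\text{for every class $c$ and every $X\subseteq R$ meeting $T_c$.}
\end{equation}
We call $x_v$ the \emph{debt} of $v$.

\subsection{Formulation Justification}

We first show that an achievable target needs few classes and small loans.

\begin{prop}\label{prop}
Let $z\le B_h$, $0<\beta\le1$ and $K=\lceil(4h/\beta)^2\rceil$. For any weights with $w(R)\le2N$, one of the first $JK$ primes is a modulus for which \eqref{lp} has an $h$-short solution of total loan at most $\beta N/2$.
\end{prop}
\begin{IEEEproof}
Scale the flows in the definition of $B_h$ to unit flows $f^t$ and remove their cycles. Then $f^t_e\le1$ and $\sum_ef^t_e\le h$, and $y_e=\max_tf^t_e$ satisfies $\bar Ay\le1$.

For a class $c$, let $Y^c_e=\sum_{t\in T_c}f^t_e$ and define the overflow $o^c_e=(Y^c_e-y_e)^+$. Move the overflow of each link to the loan arc of its head. No receiver's inflow changes and none has its outflow increased. By flow decomposition, the result contains a flow delivering one unit to each member of $T_c$, with total at most $h|T_c|$. The loans
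\[
y_v=\sum_{e\in\partial\{v\}}\max_c w_co^c_e
\]
therefore give an $h$-short solution.

With $u=\max_{t\in T_c}f^t_e\le y_e$, we have
\[
\sum_{t\ne t'\in T_c}f^t_ef^{t'}_e\ge Y^c_e(Y^c_e-u)\ge(o^c_e)^2 .
\]
Choose $m$ uniformly among the first $JK$ primes. The difference of two identifiers has at most $J$ prime divisors, so two receivers share a class with probability at most $1/K$. Hence
\[
\mathbb E\max_cw_co^c_e\le\Big(\mathbb E\sum_cw_c^2(o^c_e)^2\Big)^{1/2}\le\frac1{\sqrt K}\sum_{t\in R}w_tf^t_e .
\]
Summing over $e$ bounds the expected total loan by $2Nh/\sqrt K\le\beta N/2$.
\end{IEEEproof}

For the converse we use a \emph{relay network}. This is an acyclic graph on $V$ with rates $b$ such that every receiver has incoming rate at least $\gamma$, where $0<\gamma\le1$.

Given debts $x$, the \emph{sweep} for a weight $w$ visits the receivers in reverse topological order of the relay network. Node $v$ adds $x_v/w$ to the amounts passed to it. If the sum is at most $\gamma$, it passes the sum to its incoming neighbors in proportion to $b$. Otherwise it \emph{absorbs} the sum and sets $w_v\leftarrow\max\{w_v,2w\}$. No relay link $e$ is passed more than $b_e$.

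The next theorem rests on a dichotomy. Either the relay network pays the debt of a set, or the largest weight in the set doubles. The doubling is modeled on Clarkson's reweighting method \cite{clarkson}.

\begin{thm}\label{thm:form}
Let $0<\epsilon<1$, $M=\lceil J/\epsilon\rceil$ and $\beta=\gamma/(2JM)$. Start with all weights equal to $1$. In each of $M$ rounds, take a cover $(r,x)$ with $x(R)\le\beta N$ for the current weights and some modulus, and perform the sweeps for all $J$ weights. Then $w(R)\le2N$ throughout, and the average $\bar r$ of the vectors $r$ satisfies
\[
\bar r(\partial X)+b(\partial X)\ge1-\epsilon\qquad\text{for all }\emptyset\ne X\subseteq R .
\]
\end{thm}
\begin{IEEEproof}
At most $x(R)/(w\gamma)$ nodes absorb in the sweep for $w$, and each gains at most $2w$. A round thus adds at most $2J\beta N/\gamma=N/M$ to the total weight, which is initially at most $N$.

Fix $X$ and a round, and let $w$ be the largest weight in $X$ at the start of the round. Suppose that no node of $X$ absorbs in the sweep for $w$. Then the whole amount $x(X)/w$ is passed out of $X$ over relay links that enter $X$. So $b(\partial X)\ge x(X)/w$, and \eqref{cover} gives $r(\partial X)+b(\partial X)\ge1$.

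In every other round the largest weight in $X$ at least doubles. There are fewer than $J\le\epsilon M$ such rounds. Averaging over the rounds proves the claim.
\end{IEEEproof}

\section{Algorithm Design}

It remains to compute covers of small debt without storing a variable for every class.

\subsection{Lagrangian Decomposition}

We relax flow conservation in \eqref{lp} with node potentials and smooth the result. Let $\kappa$ be an integer, larger than a suitable absolute constant, such that $\Lambda=5\ln(Nk\kappa)\le\sqrt\kappa$. In this subsection $O(\cdot)$ hides only absolute constants. Put
\[
\delta=\Lambda/\kappa,\quad q=1+1/\kappa,\quad p=\sqrt\kappa,\quad \eta=\kappa^{-3},\quad\theta=\kappa^{-4},\quad\zeta=\kappa^{-7},
\]
and define
\[
\psi(u)=\kappa^{-1}\ln\big(1+\exp(\kappa u-\Lambda)\big),\qquad\chi=\psi^q .
\]
On $[-1,1]$ the function $\psi$ is positive and convex, with $u-\delta\le\psi(u)\le1$, $0\le\psi'\le\min\{1,\kappa\psi\}$ and $\psi''\le\kappa\psi'$. Bernoulli's inequality gives $\psi^q\ge\psi-1/\kappa$. Consequently, on $[-1,1]$,
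\begin{equation}\label{chi}
0\le\chi'\le\min\{q,2\kappa\chi\},\quad0\le\chi''\le4\kappa^2\chi,\quad\chi(u)\ge u-2\delta,\quad\chi(0)\le\exp(-\Lambda).
\end{equation}

Class $c$ has potentials $\phi^c_v\in[0,1]$, with $\phi^c_s=0$. For an arc $i=(u,v)$ let $\Delta^c_i=\phi^c_v-\phi^c_u$. The \emph{pressure} on arc $i$ and the smoothed Lagrangian are
\[
P_i(\phi)=\frac1N\sum_cw_cg_{ci}\chi(\Delta^c_i),\qquad L(y,\phi)=W(\phi)-P(\phi)\cdot y,
\]
where $W(\phi)=N^{-1}\sum_cw_c\phi^c(T_c)\in[0,2]$. The function $L$ is concave in $\phi$.

Regard $g_{ci}y_i\chi'(\Delta^c_i)$ as a virtual flow of class $c$ on arc $i$, and define the \emph{deficit}
\[
d^c_v=\mathbf 1_{v\in T_c}+(\text{virtual flow out of }v)-(\text{virtual flow into }v).
\]
The derivative of $L$ in $\phi^c_v$ is $w_cd^c_v/N$. Finally, we charge for loans and bottlenecks through the convex function
\[
\Pi(y)=\frac1N\sum_{v\in R}y_v+\frac1{N\kappa}\sum_l(\bar Ay)_l^p .
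\]
Each arc obtains its entry of $\pi=\nabla\Pi(y)$ from the price feedback.

The \emph{rate procedure} starts with $y_i=N^{-3}$ on all arcs and runs $\kappa^5$ iterations of two steps.
\begin{itemize}
\item \textbf{Potential Update}: Treat the classes one after another. For class $c$, start from $\phi^c=0$ and repeat $\lceil5\kappa^7\ln\kappa\rceil$ times, at all receivers in parallel,
\begin{equation}\label{fw}
\phi^c_v\leftarrow(1-\zeta)\phi^c_v+\zeta\mathbf 1_{d^c_v>0}.
\end{equation}
Add the final contribution of the class to the sums $P_i$ and $\sum_cw_c(d^c_v)^+$, and discard $\phi^c$.
\item \textbf{Rate Update}: Call arc $i$ \emph{raised} if $P_i>\pi_i$, and set
\begin{equation}\label{up}
y_i\leftarrow(1+\eta\mathbf 1_{i\text{ raised}}-\theta)\,y_i .
\end{equation}
\end{itemize}
The output $r_e$ is the average of $qy_e$ over the iterations, and $x_v$ is the average of $qy_v+\sum_cw_c(d^c_v)^+$. Both use the values before the rate update.

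Rule \eqref{fw} is the Frank--Wolfe method \cite{frankwolfe}. The analysis of \eqref{up} adapts an idea from \cite{akr}: a rate can be raised multiplicatively only rarely, so a short path seldom contains a raised arc.

\begin{thm}\label{thm:solve}
The rate procedure is neighbor-only and takes $O(k\kappa^{12}\log\kappa)$ slots. It returns a cover with $\bar Ar\le\exp(\Lambda/\sqrt\kappa)$. There is an absolute constant $c_0$ such that, if \eqref{lp} has an $h$-short solution of total loan $\ell$, then
\[
x(R)\le\ell+c_0Nh\Lambda/\kappa .
\]
\end{thm}
\begin{IEEEproof}
Only one class is stored at a time and all other variables are rates, counters or running sums. This gives the bounds on state and time.

Let $X$ meet $T_c$. Summing $d^c_v$ over $X$ and using $\chi'\le q$ gives
\[
1\le q\,y(\partial X)+\sum_{v\in X}\big(qy_v/w_c+(d^c_v)^+\big).
\]
Averaging over the iterations yields \eqref{cover}.

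For the remaining claims, let $L^*(y)=\max_\phi L(y,\phi)$ and $F=L^*+\Pi$. Initially $\bar Ay\le1$, so $F\le4$. Steps 1--3 analyze an iteration that starts with $F(y)\le4$ and show that it preserves this bound.

\emph{Step 1: bounds on the rates.} The loan term of $\Pi$ and the rows of the individual links give $y_i\le N\kappa(1+\Pi(y))$. Also $P_i(0)\le2k\exp(-\Lambda)$, and there are at most $N$ arcs. Thus $L(y,0)\ge-(1+\Pi(y))/\kappa$. Together with $F(y)\le4$ this implies
\begin{equation}\label{bounds}
\Pi(y)\le5,\qquad L(y,0)\ge-6/\kappa,\qquad F(y)\ge-1,\qquad y_i\le6N\kappa .
\end{equation}
In particular $q\bar Ay\le q(5N\kappa)^{1/p}\le\exp(\Lambda/\sqrt\kappa)$.

\emph{Step 2: the potentials.} For fixed $y$ the classes do not interact, so we may analyze their updates as simultaneous. Let
\[
\Gamma(\phi)=\max_{\phi'}\nabla_\phi L(y,\phi)\cdot(\phi'-\phi)\ge L^*(y)-L(y,\phi).
\]
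Rule \eqref{fw} moves a fraction $\zeta$ of the way to a maximizing $\phi'$.

Suppose that $L(y,\phi)\ge-2$, so that $P(\phi)\cdot y\le4$. A move by a fraction $\tau\le1/\kappa$ changes each $\Delta^c_i$ by at most $2\tau$. By \eqref{chi}, each $\chi(\Delta^c_i)$ grows by a factor of at most $\exp(4)$, and the second derivative of $L$ along the move is $O(\kappa^2)$. The move therefore gains at least
\begin{equation}\label{gain}
\tau\Gamma(\phi)-O(\kappa^2\tau^2).
\end{equation}
By induction, after $j$ updates
\[
L^*(y)-L(y,\phi)\le(1-\zeta)^j\big(L^*(y)-L(y,0)\big)+O(\kappa^2\zeta),
\]
which also maintains $L(y,\phi)\ge-2$. The initial gap is at most $3$. From now on $\phi$ denotes the final potentials and $P=P(\phi)$. They satisfy
\begin{equation}\label{near}
L(y,\phi)\ge L^*(y)-O(\kappa^{-5}),\qquad P\cdot y\le4 .
\end{equation}
Taking $\tau=\kappa^{-3}$ in \eqref{gain} now shows that $\Gamma(\phi)=O(1/\kappa)$. Concavity gives $\nabla_\phi L\cdot\phi\le L(y,\phi)-L(y,0)$, and hence
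\begin{equation}\label{def}
\frac1N\sum_{c,v}w_c(d^c_v)^+=\Gamma(\phi)+\nabla_\phi L\cdot\phi\le L^*(y)+O(1/\kappa).
\end{equation}

\emph{Step 3: one rate update.} Write \eqref{up} as $y'_i=(1+\xi_i)y_i$, where $|\xi_i|\le\eta$. Since $(1+u)^p\le1+pu+p^2u^2$ for $|u|\le\eta$,
\begin{equation}\label{pen}
\Pi(y')\le\Pi(y)+\sum_i\xi_iy_i\pi_i+O(\kappa^{-5}).
\end{equation}

We need a similar bound for $L^*$. Let $\phi'$ maximize $L(y',\cdot)$. Let $\alpha_{ci}$, $\alpha'_{ci}$ and $\bar\alpha_{ci}$ be the values of $w_cg_{ci}y_i\chi(\Delta^c_i)/N$ at $\phi$, at $\phi'$ and at their midpoint. For one pair $(c,i)$, let $\mathsf M_a$ be the power mean of order $a$ of $\alpha$ and $\alpha'$. Convexity of $\psi$, H\"older's inequality and the weighted AM--GM inequality give
\[
\bar\alpha\le\mathsf M_{1/q}\le\mathsf M_1^{1-1/\kappa}\mathsf M_{1/2}^{1/\kappa}\le\mathsf M_1-\frac{\mathsf M_1-\mathsf M_{1/2}}{\kappa}=\frac{\alpha+\alpha'}2-\frac{(\sqrt\alpha-\sqrt{\alpha'})^2}{4\kappa}.
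\]
Put $S=\sum_{c,i}(\sqrt{\alpha_{ci}}-\sqrt{\alpha'_{ci}})^2$. As $W$ is linear, $L(y,\phi)+L(y,\phi')\le2L^*(y)-S/(2\kappa)$. Since $\sum\alpha_{ci}\le4$, Cauchy--Schwarz gives $\sum|\alpha_{ci}-\alpha'_{ci}|\le4\sqrt S+S$. Using \eqref{near},
\begin{align*}
L^*(y')&=L(y,\phi')-\sum_{c,i}\xi_i\alpha'_{ci}\\
&\le L^*(y)-\sum_i\xi_iy_iP_i+O(\kappa^{-5})+\eta(4\sqrt S+S)-\frac S{2\kappa}.
\end{align*}
The last two terms total at most $4\eta\sqrt S-S/(4\kappa)\le16\kappa\eta^2=16\kappa^{-5}$. Add \eqref{pen} and recall that raised arcs have $\pi_i<P_i$. We obtain
\begin{equation}\label{desc}
F(y')\le F(y)-\theta(\pi-P)\cdot y+O(\kappa^{-5}).
\end{equation}
Now $\pi\cdot y\ge\Pi(y)$ and $W\le2$, so \eqref{near} gives $(\pi-P)\cdot y\ge F(y)-2-O(\kappa^{-5})$. Hence $F(y')\le(1-\theta)F(y)+2\theta+O(\theta/\kappa)\le4$. Steps 1--3 thus apply to every iteration, and Step 1 gives the bound on $\bar Ar$.

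\emph{Step 4: comparison with a short solution.} Suppose that arc $i$ is raised $n_i$ times. Since $1+\eta-\theta\ge(1+\eta)(1-\theta)$, the bounds \eqref{bounds} give
\[
(1+\eta)^{n_i}(1-\theta)^{\kappa^5}\le6N^4\kappa\le\exp(\Lambda).
\]
So $n_i\eta/2\le\Lambda+2\kappa\le3\kappa$, and the arc is raised in at most a fraction $6/\kappa$ of the iterations.

Let $y^*$ be the $h$-short solution. Decompose its flows into paths. Give a path $\sigma$ of class $c$ the mass $\omega_\sigma$ equal to $w_c/N$ times its flow, so that $\sum_\sigma\omega_\sigma|\sigma|\le2h$. If $\sigma$ ends at $t$, then in every iteration
\[
\phi^c_t\le\sum_{i\in\sigma\text{ not raised}}\chi(\Delta^c_i)+2\delta|\sigma|+|\{i\in\sigma:i\text{ raised}\}|.
\]
Indeed, this follows from \eqref{chi} if no arc of $\sigma$ is raised, and from $\phi^c_t\le1$ otherwise.

Sum these inequalities with the masses $\omega_\sigma$. The flows respect the capacities $g_{ci}y^*_i$, and $P_i\le\pi_i$ on arcs that are not raised. Therefore
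\[
W(\phi)\le\pi\cdot y^*+4\delta h+U,
\]
where $U$, the contribution of the raised arcs, averages at most $12h/\kappa$ over the iterations. By convexity of $\Pi$ and \eqref{near},
\begin{align*}
(\pi-P)\cdot y&\ge\pi\cdot(y-y^*)+L(y,\phi)-4\delta h-U\\
&\ge F(y)-\Pi(y^*)-4\delta h-U-O(\kappa^{-5}).
\end{align*}
Summing \eqref{desc} over the $\kappa^5$ iterations shows that the left side averages at most $O(1/\kappa)$. Also $\Pi(y^*)\le\ell/N+1/\kappa$. So the average of $F$ is at most $\ell/N+O(h\delta)$. By \eqref{bounds} and \eqref{def}, $x(R)/N$ exceeds this average by at most $O(1/\kappa)$.
\end{IEEEproof}

\subsection{Broadcasting Algorithm}

For an accuracy $\epsilon\le1/10$, the \emph{targets} are the numbers $z=(1+\epsilon)^j/N\le N^2$ with $j=0,1,\dots$. Given $\gamma$ and $h$, take $M$ and $\beta$ from Theorem~\ref{thm:form} and $K$ from Proposition~\ref{prop}. Each call of the rate procedure uses the least admissible $\kappa$ with
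\begin{equation}\label{kappa}
\Lambda\le\epsilon\sqrt\kappa\qquad\text{and}\qquad c_0h\Lambda/\kappa\le\beta/2 .
\end{equation}
A breadth-first tree rooted at $s$ carries global sums and announcements, each in $O(D)$ slots.

\emph{Acyclic overlays.} Treat every link $(u,v)$ as a link from $s$ to $v$ with the same column of $A$. Node $v$ simulates it alone, since $\phi_s=0$. The relay network is a fictitious star centered at $s$ with rates $\gamma=\epsilon$, so sweeps need no messages.
\begin{itemize}
\item \textbf{Target Search}: For each target in increasing order, run the $M$ rounds of Theorem~\ref{thm:form}, computing the covers by the rate procedure with $h=m=1$. The total debt is not tested, and no weight is raised above $2N$. Node $v$ \emph{rejects} the target if $\bar r(\partial\{v\})<1-2\epsilon$, or if one of its incoming links uses a row with $(\bar A\bar r)_l>\exp(\epsilon)$. A bottleneck signals the latter by a nonzero price. Each node remembers only its first rejection.
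\item \textbf{Capacity Scheduling}: The source collects the earliest rejection. The nodes repeat the computation for the preceding target $z$, or for the last target if none was rejected. They install $z\bar r/(1+2\epsilon)$, and the source adopts the value $(1-4\epsilon)z$.
\end{itemize}

\emph{General overlays.} First apply the acyclic algorithm to $G_0$ with $\epsilon=1/10$. Let $r^0$ be its allocation and $z_0$ its value. Then run stages $i=0,1,\dots$, with $h=2^i$ and $\epsilon=2^{-i}/10$.
\begin{itemize}
\item \textbf{Target Search}: Try the targets in increasing order until one fails. For target $z$, use the relay network $G_0$ with $b=\epsilon r^0/z$ and $\gamma=\min\{1,\epsilon z_0/z\}$, and run the $M$ rounds of Theorem~\ref{thm:form}. In each round, call the rate procedure with the first $JK$ primes as moduli until it returns $x(R)\le\beta N$. The target \emph{fails} if no modulus does so.
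\item \textbf{Capacity Scheduling}: If target $z$ succeeds and $(1-4\epsilon)z$ exceeds the source's current value, the source adopts this value and the nodes install $(z\bar r+\epsilon r^0)/(1+3\epsilon)$.
\end{itemize}
In both cases, content is forwarded over the installed rates as described in Section~III.

The proof of our main theorem has three parts: every installed allocation supports the announced value, every achievable target succeeds, and the search never tries a target far above $B$ on a general overlay. The last fact keeps $\gamma$ large.

\begin{thm}\label{thm:main}
The broadcasting algorithm is deterministic and neighbor-only, and it has the following guarantees under arbitrary constraints $Ar\le C$ as in Section~II.
\begin{enumerate}
\item[(a)] If $G$ is acyclic and $\varepsilon\in(0,1)$ is given, it reaches $(1-\varepsilon)B$ within $O(D)+\poly(\log N,1/\varepsilon)$ slots.
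\item[(b)] For any $G$ and any choice of $G_0$, a single run reaches $(1-\varepsilon)B_h$ within $\poly(h,D_0,\rho,\log N,1/\varepsilon)$ slots, simultaneously for all $h\ge1$ and $\varepsilon\in(0,1)$. In particular, it is throughput optimal.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Besides the state of the rate procedure, the algorithm keeps a weight, a sweep sum and $O(1)$ counters at each node. On each link it keeps $r^0$, the running average $\bar r$, the installed rate and membership flags. So it is neighbor-only.

(a) Take $\epsilon=\varepsilon/10$. As observed in \cite{zclh}, in an acyclic overlay $\lambda(r)$ is the least incoming rate of a receiver, because all links into the topologically first node of $X$ lie in $\partial X$. Since $\exp(\epsilon)\le1+2\epsilon$, any target that is not rejected yields a feasible allocation supporting $(1-2\epsilon)z/(1+2\epsilon)\ge(1-4\epsilon)z$.

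Let $z\le B$. Reduce an optimal allocation until every incoming rate equals $z$. Once all links are treated as leaving $s$, this is a $1$-short solution of \eqref{lp} without loans, for any weights. By Theorem~\ref{thm:solve} and \eqref{kappa}, each round returns $x(R)\le\beta N$ and $\bar Ar\le\exp(\epsilon)$. Theorem~\ref{thm:form} with $X=\{v\}$ gives $\bar r(\partial\{v\})\ge1-2\epsilon$. So no target $z\le B$ is rejected.

The final value is therefore at least $(1-4\epsilon)B/(1+\epsilon)\ge(1-5\epsilon)B$. There are $O(\epsilon^{-1}\log N)$ targets, and $M$, $k$ and $\kappa$ are $\poly(\log N,1/\epsilon)$. The tree is used only a constant number of times, which gives the time bound.

(b) By the proof of (a), $r^0$ is feasible and gives every receiver incoming rate at least $z_0\ge B_0/2$. So $b$ is a relay network for the stated $\gamma$.

Consider a stage with parameters $h$ and $\epsilon$. If target $z$ succeeds, Theorems~\ref{thm:form} and~\ref{thm:solve} give
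\[
A(z\bar r+\epsilon r^0)\le(\exp(\epsilon)+\epsilon)C\le(1+3\epsilon)C,\qquad\lambda(z\bar r+\epsilon r^0)\ge(1-\epsilon)z .
\]
The scaled allocation is thus feasible and supports $(1-4\epsilon)z$.

If $z\le B_h$, then in each round Proposition~\ref{prop} supplies a modulus with $\ell\le\beta N/2$. Theorem~\ref{thm:solve} and \eqref{kappa} give $x(R)\le\beta N$ for that modulus, so the target succeeds. Since $B_h=0$ or $B_h\ge1/N$, the value at the end of the stage is at least $(1-5\epsilon)B_h$.

The first target is $1/N\le B$. Every later target follows a success, so it is at most $(1+\epsilon)B/(1-4\epsilon)\le2B$. Hence $\gamma\ge\epsilon/(4\rho)$ throughout the stage. It follows that $M$, $1/\beta$, $K$, the moduli and $\kappa$ are all $\poly(h,\rho,\log N,1/\epsilon)$. Each sweep or global sum takes $O(D_0)$ slots, as $D\le D_0$. The stage therefore takes $\poly(h,D_0,\rho,\log N,1/\epsilon)$ slots.

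For the $h$ and $\varepsilon$ of the statement, it suffices to finish the first stage with $2^i\ge\max\{h,1/\varepsilon\}$. Summing over the stages up to it gives the time bound. Taking $h=|V|$ and letting $\varepsilon\to0$ gives throughput optimality.
\end{IEEEproof}

\noindent\textbf{Remark}: Suppose that $A$ is a $0$--$1$ matrix, that at most $d$ links share a bottleneck, and that $s$ has at most $d$ outgoing links. Then $B\le dC_{\max}$ and $B_0\ge C_{\min}/d$, so $\rho\le d^2C_{\max}/C_{\min}$. The breadth-first choice of $G_0$ has $D_0\le h$ whenever $B_h>0$. Thus, if $d$ and the capacity ratio are polylogarithmic, the algorithm comes within any fixed $\varepsilon$ of every tree packing of polylogarithmic depth in polylogarithmic time.

\section{Lower Bounds}

We finally show that the term $D$ in Theorem~\ref{thm:main}(a) is needed, and that cycles force a dependence on the route length. We use a theorem of Das Sarma {\em et al.} \cite{dassarma}: with $\mu$-bit messages, deciding whether two marked vertices are connected in a marked subgraph takes $\Omega(\sqrt{n/(\mu\log n)})$ rounds on some $n$-vertex networks of diameter $O(\log n)$.

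\begin{thm}
The following worst-case bounds hold already for edge capacities.
\begin{enumerate}
\item[(a)] Reaching $B/2$ on acyclic overlays takes $\Omega(D)$ slots.
\item[(b)] If a link carries at most $\mu$ bits of communication per slot, reaching a rate above $B/2$ takes $\Omega(\sqrt{n/(\mu\log^3n)})$ slots on overlays with $O(n)$ nodes, $N=\poly(n)$, $D_0=O(\log n)$ and $\rho\le2$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Take a path of $D$ links of capacity $3$, except that the last link has capacity $1$ or $3$. For $D-2$ slots the source cannot distinguish the two cases. Its value must then be at most $1$, although $B=3$ in the second case.

(b) Take a network from \cite{dassarma}, with marked subgraph $H$ and marked vertices $u_1,u_2$. The overlay has a source $s$ and two nodes $v,v'$ for each vertex $v$. Its links of capacity $2$ are the links $(v',v)$ and a breadth-first tree on the primed nodes, directed away from $u_2'$. Its links of capacity $1$ are $(s,u_1)$, $(s,u_2')$, $(u_2,u_2')$ and both orientations of each edge of $H$ on the unprimed nodes.

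Let $G_0$ consist of $(s,u_2')$ and the links of capacity $2$. Then $D_0=O(\log n)$ and $B_0=1$. Also $B\le2$, so $\rho\le2$.

A link of capacity $2$ enters every nonempty set of receivers that omits $u_2'$. If $H$ connects $u_1$ and $u_2$, there are two link-disjoint paths from $s$ to $u_2'$, and so $B=2$. Otherwise, only $(s,u_2')$ enters the set of receivers outside the $H$-component of $u_1$, and so $B=1$.

Once a rate above $B/2$ is reached, the source's value therefore exceeds $1$ exactly when $H$ connects $u_1$ and $u_2$. Let vertex $v$ simulate $v$ and $v'$, let $u_2$ also simulate $s$, and route the messages of $(s,u_1)$ along a shortest path. The setup and each slot cost $O(\log n)$ rounds. The cited bound now gives the claim.
\end{IEEEproof}

We do not know whether the dependence on $\rho$ in Theorem~\ref{thm:main}(b) is necessary.

\end{document}
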